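# Half-order differential error feedback and the exact price of compression in high-dimensional decentralized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed learning strategies can match their uncompressed counterpart to first order in the step-size $\mu$. We determine the smallest error that compression must leave at given bit rates. The error is the steady-state mean-square distance to the uncompressed iterate under the worst weighting matrix of effective rank $r$. The weighting may depend on the data, but not on the randomness of the code.

We consider smooth convex risks that are strongly convex on a constraint subspace of Kronecker form, with agents that share randomness and a broadcast medium. Suppose an agent has $M$ parameters, gradient noise power $\sigma^2$, and a rate of $R$ nats per iteration. As $\mu\to0$ and then $M/\max\{r,R\}\to\infty$, its contribution to the minimax error at any other agent is its squared combination weight times
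$$(1+o(1))\,\frac{\mu^2\sigma^2\,r}{2\pi^2R}\,\ln^2\frac{M}{\max\{r,R\}}.$$
The lower bound covers all interactive, nonlinear and biased strategies. It is attained by differential error feedback with first differences replaced by differences of order one half. Deterministic strategies instead incur an error linear in $M$. For small $r$ we also obtain the asymptotically exact curve at any fixed number of bits per component. At low rates, the law holds on every connected graph within a factor equal to the number of agents.

## I. Introduction

Nassif, Vlaski, Carpentiero, Matta and Sayed [1] combine two devices for saving communication in learning under subspace constraints [2]. Each agent encodes the difference between its iterate and a prediction, and it adds back the previous compression error. They report that, with finitely many bits per component, compression affects only higher-order terms in $\mu$. They then rank competing schemes by empirical rate-distortion curves. This leaves three questions:

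1. What is the best curve that any strategy can achieve?
2. Are first differences the right filters for prediction and error feedback?
3. What happens when there are far fewer bits than parameters?

Most of the available theory describes compression by a distortion parameter. This applies to algorithms [1], [3], [4], lower bounds [5], and tight worst-case analyses [6]. A $b$-bit operator on $\mathbb R^M$ with relative distortion $1-\delta$ has $\delta=O(b/M)$ [7], so guarantees of this type deteriorate polynomially in $M/b$. Random projections can remove the dimension from the cost of reaching a target accuracy [8], [9], but those works do not identify an optimal steady-state tradeoff. Sequential rate-distortion theory [10], [11] gives exact answers for a known Gaussian source under a fixed squared-error measure.

We answer the three questions for an error measure that controls every prediction, and every quadratic risk of given effective rank. The dimension enters through a squared logarithm, which no strategy can avoid. The optimal filters reduce to first differences at high rate and become half-differences at low rate.

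Several ingredients come from earlier work:

- The curve $D(\cdot)$ below is the Gaussian rate-distortion function for source-uncorrelated distortion [12], evaluated on a random-walk spectrum. Its realization by causal noise shaping is studied in [12], [13], and half-whitening goes back to Costas [14].
- Half-order filters and the factor $(\ln T)^2/\pi^2$ arise in differentially private counting [15]. In private regression, such filters replace the dimension by an effective dimension [16].
- We simulate a Gaussian channel by the method of [17]. Compression with an exactly Gaussian error is used for federated learning in [18].
- The comparison with a virtual iterate is standard for error feedback [19].

Our contribution is the minimax theorem for learning. Its converse assumes no unbiasedness and allows interaction among many agents. Its strategy works inside the learning loop with heterogeneous risks and unknown noise covariances. The coding overhead is $O(\log R)$ per vector, so it remains negligible when $R\ll M$.

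**Notation.** Rates are in nats, one bit being $\ln2$ nats. We write $\|x\|_\Sigma^2=x^\top\Sigma x$, $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The symbol $z$ is the unit delay. All filters start from rest.

## II. Problem setup

### A. Decentralized optimization under subspace constraints

Agent $k\in\{1,\dots,K\}$ has a risk $J_k:\mathbb R^M\to\mathbb R$. The network seeks
$$w^o=\arg\min\sum_{k=1}^KJ_k(w_k)\quad\text{subject to}\quad\mathrm{col}\{w_k\}\in\mathrm{Range}(\mathcal U),$$
where $\mathcal U=U\otimes I_M$ and $U^\top U=I$. This form covers consensus, clustered tasks, and smoothness over a graph. Let $UU^\top=[p_{\ell k}]$ and $\mathcal P=\mathcal U\mathcal U^\top$.

At iteration $i$, the sample of agent $k$ provides a stochastic gradient $g_{k,i}(\cdot)$. The *uncompressed learner* is the adapt-then-combine recursion with combination matrix $\mathcal P$:
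$$w'_{\ell,i}=\sum_kp_{\ell k}\big(w'_{k,i-1}-\mu\,g_{k,i}(w'_{k,i-1})\big),\qquad w'_{\ell,0}=0.\tag{1}$$

### B. Communication model

The agents have shared and private randomness, independent of the data. In each iteration they take turns broadcasting finitely many bits, which every agent hears. The earlier bits and the shared randomness determine who speaks next and when the exchange ends, so silence carries no information. Agent $\ell$ then outputs any function $w_{\ell,i}$ of what it has seen.

A *strategy* specifies such a protocol for each $\mu$. The rate $\mathsf R_k(\mu)$ is the limit superior of the expected time-averaged number of nats sent by agent $k$. Sparse graphs are treated in Sec. V.

### C. Performance measure

With stationary data, the distance to $w^o$ cannot rank arbitrary strategies, because a strategy can lower it by adapting more slowly. We therefore measure the distance to (1) on the same data.

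**Definition 1 (Compression gap).** Let $\mathcal Y$ denote all the data and fix $r\in\{1,\dots,M\}$. The gap at agent $\ell$ is
$$G_\ell(\mu)=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathbb E\max_{0\preceq\Sigma\preceq I,\ \mathrm{Tr}\,\Sigma\le r}\mathbb E\big[\|w_{\ell,i}-w'_{\ell,i}\|_\Sigma^2\,\big|\,\mathcal Y\big].\tag{2}$$

For $r=1$, this is the error in the prediction $u^\top w_{\ell,i}$ at the worst unit test input $u$, chosen with knowledge of the data. For general $r$, it controls the quadratic risk for any curvature $H$ with $\mathrm{Tr}\,H\le r\|H\|$, including one that changes along the uncompressed trajectory. By the triangle inequality, the weighted root-mean-square errors of the two learners relative to $w^o$ differ by at most $\sqrt{G_\ell}$.

### D. Contributions

Theorem 1 bounds the optimal gap from both sides in every dimension. Theorem 2 gives the exact low-rate law. Theorem 3 removes the limit $\mu\to0$ for quadratic risks with a common Hessian. Section V treats sparse graphs and deterministic strategies.

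## III. Algorithmic framework: half-order differential error feedback

For a design parameter $t>0$, define
$$a(\omega)=|1-e^{j\omega}|,\qquad h(\omega)=\tfrac12+\sqrt{\tfrac14+t^2a(\omega)^2},$$
$$\rho(t)=\langle\ln(h/t)\rangle,\qquad d(t)=t^2\langle1/h\rangle.\tag{3}$$

**Lemma 1 (The tradeoff curve).** *The function $\rho$ decreases continuously from $\infty$ to $0$, so $D(\rho(t))=d(t)$ defines a function $D$ on $(0,\infty)$. It satisfies*
$$D(\rho)\sim e^{-2\rho}\quad(\rho\to\infty),\qquad D(\rho)\sim\frac{\ln^2(1/\rho)}{2\pi^2\rho}\quad(\rho\to0),$$
*and $0\le-(\ln D)'(\rho)\le C(1+1/\rho)$ for an absolute constant $C$.*

*Proof.* See Appendix A. ∎

Since $\ln h$ is real-analytic, $h=c\,|Q(e^{j\omega})|^2$, where $c=\exp\langle\ln h\rangle$, $Q(0)=1$, and both $Q$ and $1/Q$ are causal with geometrically decaying coefficients. Set
$$B=\frac1Q,\qquad N=\frac{1-z}{1-(1-1/M)z},\qquad F=N\,(1-z)B.\tag{4}$$
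The notch $N$ removes the constant drift caused by $\nabla J_k(w_k^o)\ne0$.

An agent with gradient noise power $\sigma^2$ transmits once every $n$ iterations. It sets
$$\gamma=\frac{n\sigma^2}M,\qquad\varsigma^2=\frac{\gamma t^2}c,\qquad\varsigma_0^2=\frac{\gamma c}{(1-\frac1{2M})^2}.$$

Its compression operator uses the following result [17, proof of Theorem 1]. Let $\pi_1\ll\pi_0$ be probability measures. Let $u_1,u_2,\dots$ be i.i.d. from $\pi_0$, and let $T_1<T_2<\cdots$ be an independent unit-rate Poisson process. Then the index $J=\arg\min_jT_j/\frac{d\pi_1}{d\pi_0}(u_j)$ satisfies
$$u_J\sim\pi_1,\qquad\mathbb E\ln J\le\mathrm{KL}(\pi_1\|\pi_0)+2.\tag{5}$$

To compress $\chi$, the agent takes $\pi_1=\mathcal N(\chi,\varsigma^2I)$ and $\pi_0=\mathcal N(0,\varsigma_0^2I)$, with fresh shared samples. It sends $J$ in the Elias delta code, and the receivers recover $\mathcal C(\chi)=u_J$.

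**Algorithm 1.** Agent $k$ has parameters $(t_k,n_k)$. Packets reach all agents within $\Delta$ iterations, with $\Delta=0$ on a broadcast medium. All variables start at zero. At iteration $i$:

1. **Adapt.** Set $x_{k,i}=x_{k,i-1}-g_{k,i}(w_{k,i-1})$.

2. **Compress and broadcast.** If $i=mn_k$, compute
$$\begin{aligned}\chi_{k,m}&=x_{k,i}-[(1-F_k)\phi_k]_m+[(B_k-1)\nu_k]_m,\\ \phi_{k,m}&=[(1-F_k)\phi_k]_m+\mathcal C_k(\chi_{k,m}),\\ \nu_{k,m}&=\mathcal C_k(\chi_{k,m})-\chi_{k,m}.\end{aligned}\tag{6}$$
The filters $1-F_k$ and $B_k-1$ act on the index $m$ and use only past values. Every receiver can therefore compute $\phi_{k,m}$.

3. **Combine.** Let $\tau$ be the largest multiple of $n_k$ not exceeding $i-\Delta$. Put $\hat x_{k,i}=(i/\tau)\phi_{k,\tau/n_k}$ if $\tau>0$, and $\hat x_{k,i}=0$ otherwise. Agent $\ell$ sets
$$w_{\ell,i}=\mu\Big(p_{\ell\ell}\,x_{\ell,i}+\sum_{k\ne\ell}p_{\ell k}\,\hat x_{k,i}\Big).$$

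**Remark 1 (Order of the differences).** Equations (6) give
$$\phi_{k,m}=x_{k,mn_k}+[B_k\nu_k]_m,\qquad\mathcal C_k(\chi_{k,m})=[F_k\phi_k]_m.\tag{7}$$
Apart from the notch, the same filter $(1-z)B$ differences the signal and shapes the noise that enters the updates.

At high rate, $t\to0$ and this filter tends to $1-z$. This is the first-order temporal filtering of [1]. At low rate, $h\approx ta$ for $|\omega|\gg1/t$, so the filter has the magnitude response of $(1-z)^{1/2}$.

## IV. Mean-square-error and bit rate analysis

### A. Modeling assumptions

**Assumption 1 (Risks).** Each $J_k$ is twice continuously differentiable with $0\preceq\nabla^2J_k\preceq\lambda_{\max}I$. For some $\lambda>0$ and all $\{w_k\}$, we have $\mathcal U^\top\mathrm{diag}\{\nabla^2J_k(w_k)\}\,\mathcal U\succeq\lambda I$.

**Assumption 2 (Gradient noise).** Samples are i.i.d. over time and independent across agents. Moreover, $\mathbb E\,g_{k,i}(w)=\nabla J_k(w)$ and
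$$|g_{k,i}(w)-g_{k,i}(w')|_2\le\beta\|w-w'\|.$$
The noise $s_{k,i}=g_{k,i}(w_k^o)-\nabla J_k(w_k^o)$ satisfies $|s_{k,i}|_2\le\sigma_k$.

Fix $\sigma_k>0$ and $R_k>0$. A *problem* is any instance of these assumptions, with any constants $\lambda,\lambda_{\max},\beta$. A strategy is *admissible* if $\limsup_{\mu\to0}\mathsf R_k(\mu)\le R_k$ for every agent and every problem. The optimal gap is
$$G_\ell^\star=\inf_{\text{admissible strategies}}\ \sup_{\text{problems}}\ \limsup_{\mu\to0}\frac{G_\ell(\mu)}{\mu^2}.\tag{8}$$

### B. The optimal tradeoff

Write $R^-=R-2\ln(1+R)-7$.

**Theorem 1 (Rate-distortion curve).** *Consider the broadcast model under Assumptions 1 and 2, with $R_k^->0$ for all $k$. For every $M$, $r$ and $\kappa>0$,*
$$\frac{2\kappa}{2\kappa+r}\,\frac rM\sum_{k\ne\ell}p_{\ell k}^2\sigma_k^2\,D\Big(\frac{R_k+\kappa}M\Big)\ \le\ G_\ell^\star\ \le\ \frac rM\sum_{k\ne\ell}p_{\ell k}^2\sigma_k^2\,D\Big(\frac{R_k^-}M\Big).\tag{9}$$
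*In particular, if $r=o(R_k)$ and $R_k=O(M)$ for all $k$, then*
$$G_\ell^\star=(1+o(1))\,\frac rM\sum_{k\ne\ell}p_{\ell k}^2\sigma_k^2\,D(R_k/M).$$

**Theorem 2 (Squared-logarithm law).** *Consider the broadcast model under Assumptions 1 and 2, with any positive rates. Let $L_k=\ln(M/\max\{r,R_k\})$. As $L_{\min}=\min_kL_k\to\infty$,*
$$\boxed{\,G_\ell^\star=(1+o(1))\sum_{k\ne\ell}p_{\ell k}^2\,\sigma_k^2\,\frac{r\,L_k^2}{2\pi^2R_k}\,}\tag{10}$$
*where the $o(1)$ term is bounded by a function of $L_{\min}$ alone.*

*Proof.* See Appendices B–D. ∎

In both theorems, Algorithm 1 attains the upper bound at all agents simultaneously. The lower bounds already hold for one quadratic problem with Gaussian noise, even when the agents know that problem. Theorem 2 allows rates far below one bit per iteration.

The squared logarithm has a simple origin. An error that is determined by the data can be aligned with a test input, so it counts in full in (2). Isotropic code noise counts only in the proportion $r/M$. A good code must therefore follow the trajectory almost without bias over a range of time scales of logarithmic width $L_k$. The rate is divided among these scales, and their errors add. Each effect contributes one factor $L_k$.

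### C. Fixed step-sizes

In (8), the step-size tends to zero before the dimension grows. For the following class no limit in $\mu$ is needed.

**Theorem 3 (Quadratic risks).** *Fix $\mu\le1/\lambda_{\max}$. Restrict the problems to $g_{k,i}(w)=Hw-\xi_{k,i}$, with a common Hessian $0\prec H\preceq\lambda_{\max}I$. Remove the limits in $\mu$ from (8) and from the rate constraint. Then the lower bounds of Theorems 1 and 2 hold unchanged. Their upper bounds hold after multiplication by $(1-\mu\lambda_{\max}/2)^{-2}$.*

*Proof.* See Appendix D. ∎

## V. Consequences and comparison with first-order schemes

### A. The rate needed to preserve the excess risk

In Theorem 3, take a common rate $R$, noise powers equal to $\sigma_k^2$, $\lambda_{\max}=\|H\|$, and $r=\lceil\mathrm{Tr}\,H/\|H\|\rceil$. Diagonalizing $H$ shows that, in steady state,
$$\mathbb E\|w'_{\ell,i}-w_\ell^o\|_H^2\ge\frac\mu2\sum_kp_{\ell k}^2\sigma_k^2.$$
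Now use $\Sigma=H/\|H\|$ in (2). Once $L_{\min}$ exceeds an absolute constant, the steady-state time averages satisfy
$$\frac{\mathbb E\|w_\ell-w'_\ell\|_H^2}{\mathbb E\|w'_\ell-w_\ell^o\|_H^2}\le\frac{\mu\,\mathrm{Tr}(H)\ln^2M}R.$$
Within this range, a rate $R\gg\mu\,\mathrm{Tr}(H)\ln^2M$ for the whole vector preserves the uncompressed excess mean-square error.

### B. Sparse graphs

**Corollary 1.** *Let the agents lie on a connected graph. Each sends at most one prefix-free message per iteration to its neighbors, on a fixed schedule and at rate $R$, relayed packets included. Let $L=\ln(M/\max\{r,R\})\to\infty$ and $R=o(rL^2)$. Under Assumptions 1 and 2, the optimal gap lies between $1-o(1)$ and $K(1+o(1))$ times the sum in (10).*

*Proof.* See Appendix D. ∎

### C. Deterministic and first-order schemes

**Corollary 2.** *There is an absolute constant $c_0>0$ with the following property. If $M\ge1/c_0$ and all $R_k\le c_0M$, then every admissible strategy that uses no randomness has, on some problem and even for $r=1$,*
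$$\limsup_{\mu\to0}\frac{G_\ell(\mu)}{\mu^2}\ge c_0\sum_{k\ne\ell}p_{\ell k}^2\sigma_k^2\,\frac M{R_k}.$$

*Proof.* See Appendix D. ∎

This covers top-$c$ sparsification with deterministic rounding, under any form of error feedback.

Randomization alone does not remove the dependence on $M$. Suppose that a random walk with increment power $\sigma^2$ is tracked by differential quantization with the biased rand-$c$ operator. The conditional mean of the error obeys
$$\bar e_i=(1-c/M)(\bar e_{i-1}+x_i-x_{i-1}).$$
Its steady-state power is asymptotic to $\sigma^2M/(2c)$ as $c/M\to0$, and all of it counts in (2).

## VI. Conclusion

For broadcast networks with shared randomness, we found the optimal steady-state gap to the uncompressed learner, including its constant, when the effective rank is small compared with the dimension. The architecture of [1], prediction combined with error feedback, attains this optimum once its filters are matched to the rate.

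The results have the following limits. On sparse graphs, the constant is determined only within a factor $K$. The converse uses data-dependent weightings, and does not assert that the logarithm is needed for one weighting fixed in advance. The filters have infinite impulse responses, and the search in (5) takes time exponential in the packet length. We have not addressed efficient implementation.

## Appendix A: Proof of Lemma 1

Put $x=1/(2ta)$ and $\iota=\operatorname{arcsinh}x$. Direct calculation gives
$$\ln(h/t)=\ln a+\iota,\qquad\frac1h=2x\big(\sqrt{1+x^2}-x\big),\qquad\frac{t^2}h=\frac{a^{-2}}{e^{2\iota}-1}.$$
Since $\langle\ln a\rangle=0$, we have $\rho=\langle\iota\rangle$, which is continuous and strictly decreasing in $t$.

As $t\to0$, $h\to1$ uniformly. Hence $\rho=\ln(1/t)+o(1)$ and $d\sim t^2$.

As $t\to\infty$, split the integrals at $|\omega|=1/t$. Both $\iota$ and $1/(2h)$ equal $x+O(x^2)$, and $1/a=1/|\omega|+O(1)$. The range $|\omega|<1/t$ contributes $O(1/t)$ to each integral. Thus both $\rho$ and $d/(2t^2)$ equal $(\ln t+O(1))/(2\pi t)$, which gives the low-rate formula.

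At fixed $\omega$, the derivative of $a^{-2}/(e^{2\iota}-1)$ in $\iota$ is $-2t^2$. Therefore $D'=-2t^2$ and $-(\ln D)'=2/\langle1/h\rangle$. The function $\langle1/h\rangle$ is positive and continuous. It tends to $1$ as $t\to0$ and is asymptotic to $2\rho$ as $t\to\infty$. The derivative bound follows. ∎

For Appendix C, define for $x\ge0$
$$\psi(x)=\operatorname{arcsinh}x+x\big(\sqrt{1+x^2}-x\big).$$
Then $\psi'(x)=2(\sqrt{1+x^2}-x)\in(0,2]$, so $\psi(x)\ge2x-x^2$. Moreover,
$$\inf_{\iota>0}\Big[\iota+\frac{u^2}{2t^2(e^{2\iota}-1)}\Big]=\psi\Big(\frac{|u|}{2t}\Big),\qquad\Big\langle\psi\Big(\frac1{2ta}\Big)\Big\rangle=\rho(t)+\frac{d(t)}{2t^2}.\tag{11}$$
For $u\ne0$, the minimizer satisfies $\sinh\iota=|u|/(2t)$.

## Appendix B: Analysis of Algorithm 1

**Lemma 2.** *On every problem, Algorithm 1 satisfies*
$$\limsup_{\mu\to0}\frac{G_\ell(\mu)}{\mu^2}\le\sum_{k\ne\ell}p_{\ell k}^2\sigma_k^2\Big[\frac{r\,n_k\,d(t_k)}M+n_k-1+\Delta\Big],\tag{12}$$
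$$\limsup_{\mu\to0}\mathsf R_k(\mu)\le\frac{M\rho(t_k)+2\ln(1+M\rho(t_k))+7}{n_k}.\tag{13}$$

*Proof.* Constants $C$ may depend on the problem and the design, but not on $\mu$ or $i$. Vectors without an agent index are stacked over the network.

**Step 1: the reconstruction error.** Given the data and all previously used randomness, (5) makes $\nu_{k,m}$ distributed as $\mathcal N(0,\varsigma_k^2I)$. These vectors are therefore mutually independent and independent of $\mathcal Y$. Since $\varsigma^2|B|^2=\gamma t^2/h$, the covariance of $[B_k\nu_k]_m$ is at most $\gamma_kd(t_k)I$.

Write
$$g_{k,i}(w_{k,i-1})=b_k+s_{k,i}+q_{k,i},\qquad b_k=\nabla J_k(w_k^o).$$
Assumption 2 gives $|q_i|_2\le\beta|w_{i-1}-w^o|_2$. For $\tau>0$, (7) yields
$$\hat x_{k,i}-x_{k,i}=\frac i\tau[B_k\nu_k]_{\tau/n_k}+\sum_{j=\tau+1}^i(s_{k,j}+q_{k,j})-\frac{i-\tau}\tau\sum_{j=1}^\tau(s_{k,j}+q_{k,j}),$$
because the terms in $b_k$ cancel. Define
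$$e_{\ell,i}=\sum_{k\ne\ell}p_{\ell k}(\hat x_{k,i}-x_{k,i}),\qquad\bar e_{\ell,i}=\sum_{k\ne\ell}p_{\ell k}\Big([B_k\nu_k]_{\tau/n_k}+\sum_{j=\tau+1}^is_{k,j}\Big).$$
Here $\tau$ depends on $k$ and $i$, and sequences vanish at nonpositive indices. Since $i-\tau\le n_k-1+\Delta$,
$$|e_i|_2\le C\big(1+\max_{j\le i}|q_j|_2\big),\qquad\limsup_i|e_i-\bar e_i|_2\le C\limsup_i|q_i|_2.\tag{14}$$

The law of the process $\bar e$ does not depend on $\mu$. It has mean zero, and its covariances decay geometrically in the lag. The family $\{\|\bar e_i\|^2\}$ is uniformly integrable.

**Step 2: stability.** Let $\mathcal H_{i-1}$ be an adapted average of network Hessians along a segment. Consider a recursion in $\mathrm{Range}(\mathcal U)$ of the form
$$y_i=(I-\mu\mathcal P\mathcal H_{i-1})y_{i-1}-\mu f_{i-1}-\mu m_i,$$
where $f$ is adapted and $m$ is a martingale difference. For $\mu\le1/\lambda_{\max}$, Assumption 1 and Jensen's inequality give
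$$|y_i|_2^2\le(1-\mu\lambda)|y_{i-1}|_2^2+\frac\mu\lambda|f_{i-1}|_2^2+\mu^2|m_i|_2^2.\tag{15}$$

First take $y=w'-w^o$. Since $\mathcal Pb=0$, we have $f=0$ and $|m_i|_2\le C(1+|y_{i-1}|_2)$. For small $\mu$, it follows that
$$\sup_i|w'_i-w^o|_2\le C,\qquad\limsup_i|w'_i-w^o|_2\le C\sqrt\mu.$$

Next take $\delta_i=\mu\mathcal Px_i-w'_i$, so that $w_i-w'_i=\delta_i+\mu e_i$. Let $\mathcal H_i$ be the average Hessian between $w'_i$ and $w_i$. Then (15) applies to $\delta$ with
$$f_i=\mu\mathcal P\mathcal H_ie_i,\qquad|m_i|_2\le\beta|\delta_{i-1}+\mu e_{i-1}|_2.$$
For small $\mu$, this gives $|\delta_i|_2\le C\mu\max_{j<i}|e_j|_2$. Substituting into the bound on $q$ and then into (14),
$$|e_i|_2\le C+C\mu\max_{j<i}|e_j|_2.$$
By induction, $\sup_i|e_i|_2\le C$ for small $\mu$. Consequently,
$$\sup_i|w_i-w'_i|_2\le C\mu,\qquad\limsup_i\big(|q_i|_2+|e_i-\bar e_i|_2\big)\le C\sqrt\mu.\tag{16}$$

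**Step 3: the error does not accumulate.** Let $\mathcal H^o$ be the network Hessian at $w^o$, and set
$$\eta_i=(1-\mu\lambda)\eta_{i-1}-\mu^2\mathcal P\mathcal H^o\bar e_{i-1},\qquad\eta_0=0.$$
The covariances of $\bar e$ are summable, so $|\eta_i|_2^2\le C\mu^3$.

The difference $\delta-\eta$ obeys the recursion of Step 2 with $|m_i|_2\le C\mu$ and
$$f_i=(\mathcal P\mathcal H_i-\lambda I)\eta_i+\mu\mathcal P\mathcal H_i(e_i-\bar e_i)+\mu\mathcal P(\mathcal H_i-\mathcal H^o)\bar e_i.$$
In steady state, the first two terms are $O(\mu^{3/2})$ in the norm $|\cdot|_2$.

The matrix $\mathcal H_i-\mathcal H^o$ is bounded. By continuity of the Hessians, it tends to zero in probability as $i\to\infty$ and then $\mu\to0$. Uniform integrability of $\|\bar e_i\|^2$ makes the third term $o(\mu)$. Now (15) gives $\limsup_i|\delta_i|_2=o(\mu)$, that is,
$$\lim_{\mu\to0}\limsup_i\big|(w_i-w'_i)/\mu-\bar e_i\big|_2=0.$$

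The map $Y\mapsto(\mathbb E\max_\Sigma\mathbb E[\|Y\|_\Sigma^2\mid\mathcal Y])^{1/2}$ is a seminorm bounded by $|Y|_2$. It therefore suffices to evaluate it on $\bar e_{\ell,i}$, which has two parts:

- The Gaussian part is independent of $\mathcal Y$. It contributes at most $r\sum_{k\ne\ell}p_{\ell k}^2\gamma_kd(t_k)$ to the squared seminorm.
- The remaining part is determined by $\mathcal Y$. It contributes at most $\sum_{k\ne\ell}p_{\ell k}^2\sigma_k^2(n_k-1+\Delta)$.

The conditional cross term vanishes. This proves (12).

**Step 4: the rate.** Drop the index $k$ and let $v_m=x_{mn}-x_{(m-1)n}$. By (4) and (7),
$$\mathcal C(\chi)=NB\big[v+(1-z)B\nu\big].$$
The contribution of $b$ tends to zero, because $N(1)=0$. The contribution of $q$ is $O(\sqrt\mu)$ in steady state, by (16).

The block sums of $s$ are white, have power at most $M\gamma$, and are independent of $\nu$. We have $|N|\le(1-\frac1{2M})^{-1}$ and $t^2a^2=h(h-1)$. Hence
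$$\limsup_m\mathbb E\|\mathcal C(\chi_m)\|^2\le\frac{M\gamma}{(1-\frac1{2M})^2}\Big\langle\frac ch\Big(1+\frac{t^2a^2}h\Big)\Big\rangle+O(\sqrt\mu)=M\varsigma_0^2+O(\sqrt\mu).\tag{17}$$

The expected divergence in (5) equals
$$\frac M2\Big(\ln\frac{\varsigma_0^2}{\varsigma^2}-1\Big)+\frac{\mathbb E\|\mathcal C(\chi_m)\|^2}{2\varsigma_0^2}.$$
By (17), its limit superior is at most $M\rho(t)+\ln2+O(\sqrt\mu)$.

The Elias delta code uses at most $\ln J+2\ln(1+\log_2J)+\ln2$ nats. Applying (5) and Jensen's inequality gives (13). ∎

## Appendix C: A converse for all strategies

**Lemma 3.** *For every $\kappa>0$, $t_k>0$ and $f_k\in(0,1]$,*
$$\Big(\frac1r+\frac1{2\kappa}\Big)G_\ell^\star\ge\sum_{k\ne\ell}\frac{2t_k^2p_{\ell k}^2\sigma_k^2}M\left[\frac1\pi\int_0^{\pi f_k}\psi\Big(\frac1{2t_ka(\omega)}\Big)d\omega-\frac{R_k+\kappa f_k}M\right].\tag{18}$$

*Proof.* **Step 1: the instance.** Take $g_{k,i}(w)=\lambda w-\xi_{k,i}$ with independent $\xi_{k,i}\sim\mathcal N(0,\sigma_k^2I/M)$. Put $\theta=1-\mu\lambda$ and $\alpha_k=p_{\ell k}\sigma_k/\sqrt M$. Then
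$$w'_{\ell,i}/\mu=\sum_k\alpha_kX_{k,i},$$
where the $X_k$ are independent autoregressions with pole $\theta$ and standard Gaussian innovations.

Fix a horizon $T$. Let $\mathcal F$ be generated by the transcript up to $T$, all randomness of the strategy, and the data of agent $\ell$. The normalized error has the form
$$E_i=\frac{w_{\ell,i}-w'_{\ell,i}}\mu=\hat X_i-\sum_{k\ne\ell}\alpha_kX_{k,i},$$
with $\hat X_i$ measurable with respect to $\mathcal F$.

Let $\bar E_i=\mathbb E[E_i\mid\mathcal Y]$. Let $\Gamma_T$ be the average in (2) at horizon $T$, divided by $\mu^2$. We may assume it is finite. Choosing $\Sigma=(r/M)I$, and then the projection onto $\bar E_i$, gives
$$\frac1{TM}\sum_i|E_i|_2^2\le\frac{\Gamma_T}r,\qquad\frac1T\sum_i|\bar E_i|_2^2\le\Gamma_T.\tag{19}$$

Apply to all sequences the orthogonal change of time coordinates that diagonalizes the temporal covariance. The sums in (19) are unchanged. The modes $X_{k,j}\sim\mathcal N(0,S_jI_M)$ are independent over $k$ and $j$. Order them so that $S_1\ge\dots\ge S_T$.

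**Step 2: information constraints.** Define $\iota_{k,j}=I(X_{k,j};\mathcal F)/M$ for $k\ne\ell$. Given the randomness and the other agents' data, the bits of agent $k$ form a prefix-free description of the transcript. By independence,
$$M\sum_j\iota_{k,j}\le I(X_k;\mathcal F)\le\mathbb E[\text{nats sent by }k\text{ up to }T].\tag{20}$$

Given the randomness, the set of data that produce any one transcript is a product set over the agents. The $X_k$ are thus conditionally independent given $\mathcal F$. In particular, the estimates $\bar X_{k,j}=\mathbb E[X_{k,j}\mid\mathcal F]$ of different agents are orthogonal in $L^2$.

**Step 3: one mode.** Drop $j$, and let all sums run over $k\ne\ell$. Put $y_k=\mathbb E[E^\top X_k]/(M\sqrt S)$. Since $X_k$ is determined by $\mathcal Y$, Bessel's inequality gives
$$M\sum_ky_k^2\le|\bar E|_2^2.\tag{21}$$

The Gaussian rate-distortion bound gives $|\bar X_k|_2^2\le MS(1-e^{-2\iota_k})$. Also,
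$$\mathbb E[\hat X^\top\bar X_k]=\mathbb E[\hat X^\top X_k]=M\sqrt S\,(\alpha_k\sqrt S+y_k).$$
Bessel's inequality for the orthogonal family $\{\bar X_k\}$ now yields
$$\frac{|\hat X|_2^2}M\ge\sum_k\frac{(\alpha_k\sqrt S+y_k)^2}{1-e^{-2\iota_k}}.$$
If $\iota_k=0$, the numerator vanishes and the term is read as zero. Expanding the error,
$$\frac{|E|_2^2}M=\frac{|\hat X|_2^2}M-\sum_k(\alpha_k\sqrt S+y_k)^2+\sum_ky_k^2\ \ge\ \sum_k\frac{(\alpha_k\sqrt S+y_k)^2}{e^{2\iota_k}-1}.\tag{22}$$

By (11) and the bound $\psi'\le2$, the $k$-th term on the right is at least
$$2t_k^2\alpha_k^2\Big[\psi\Big(\frac{\sqrt S}{2t_k}\Big)-\iota_k\Big]-2t_k|\alpha_ky_k|\ \ge\ 2t_k^2\alpha_k^2\Big[\psi\Big(\frac{\sqrt S}{2t_k}\Big)-\iota_k-\frac\kappa M\Big]-\frac{My_k^2}{2\kappa}.\tag{23}$$

**Step 4: summing the modes.** In (22), use (23) for $j\le f_kT$ and the lower bound zero for the other modes. With (19) and (21), this gives
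$$\Big(\frac1r+\frac1{2\kappa}\Big)\Gamma_T\ge\sum_{k\ne\ell}2t_k^2\alpha_k^2\Big[\frac1T\sum_{j\le f_kT}\psi\Big(\frac{\sqrt{S_j}}{2t_k}\Big)-\frac1T\sum_j\iota_{k,j}-\frac{\kappa f_k}M\Big].$$

The inverse temporal covariance differs in one diagonal entry from the tridiagonal Toeplitz matrix with eigenvalues $1+\theta^2-2\theta\cos\frac{\pi j}{T+1}$. Also $S_j\le(1-\theta)^{-2}$. By interlacing, the first average converges as $T\to\infty$ to
$$\frac1\pi\int_0^{\pi f_k}\psi\Big(\frac1{2t_k\sqrt{1+\theta^2-2\theta\cos\omega}}\Big)d\omega.$$
Bound the second average by (20). Finally, let $\theta\to1$ and apply Fatou's lemma to obtain (18). ∎

## Appendix D: Proofs of the theorems and corollaries

**Theorem 1.** For the upper bound, apply Lemma 2 with $n_k=1$, $\Delta=0$ and $M\rho(t_k)=R_k^-$. For the lower bound, apply Lemma 3 with $f_k=1$ and $M\rho(t_k)=R_k+\kappa$, and use (11).

For the asymptotic statement, take $\kappa=\sqrt{r\min_kR_k}$. Then $r=o(\kappa)$, and both arguments of $D$ in (9) equal $(1+o(1))R_k/M$. Since $R_k/M$ is bounded, the derivative bound of Lemma 1 completes the proof. ∎

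**Theorem 2.** We drop the index $k$.

For the upper bound, choose $n=\lceil rL/R\rceil$ and $M\rho(t)=(nR)^-$. For large $L$,
$$\max\{rL,R\}\le nR\le2L\max\{r,R\}.$$
Hence $(nR)^-\sim nR$ and $\ln(1/\rho(t))\sim L$. By (13), the rate is at most $R$. By Lemma 1,
$$\frac{r\,n\,d(t)}M\sim\frac{rL^2}{2\pi^2R}.$$
The remaining term in (12) is $n-1\le rL/R$, which is of lower order.

For the lower bound, choose
$$\kappa=r\sqrt{L_{\min}},\qquad t=\frac{ML}{2\pi R},\qquad f=\min\Big\{1,\frac R{rL}\Big\}.$$
Then $\pi ft\ge e^L/2$ and $\kappa f\le R/\sqrt{L_{\min}}$. Since $a(\omega)\le\omega$ and $\psi$ is increasing with $\psi(x)\ge2x-x^2$,
$$\frac1\pi\int_0^{\pi f}\psi\Big(\frac1{2ta}\Big)d\omega\ge\frac1\pi\int_{1/t}^{\pi f}\Big(\frac1{t\omega}-\frac1{4t^2\omega^2}\Big)d\omega\ge\frac{L-1}{\pi t}.$$
Substituting into (18) gives, for $L_{\min}\ge9$,
$$G_\ell^\star\ge\frac{1-2/L_{\min}-L_{\min}^{-1/2}}{1+\frac12L_{\min}^{-1/2}}\sum_{k\ne\ell}p_{\ell k}^2\sigma_k^2\frac{rL_k^2}{2\pi^2R_k}.\tag{24}$$
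This proves (10). ∎

**Theorem 3.** The proof of Lemma 3 needs only $\theta\to1$. At fixed $\mu$, this is obtained by letting $\lambda\to0$.

For the upper bounds, let agent $k$ evaluate its gradient at $\mu x_{k,i-1}$ instead of $w_{k,i-1}$. Run the code with $\tilde\sigma_k=\sigma_k/(1-\mu\lambda_{\max}/2)$ in place of $\sigma_k$. Then
$$x_{k,i}=(I-\mu H)x_{k,i-1}+\xi_{k,i}.$$
Since the Hessian is common, $w'_i=\mu\mathcal Px_i$. Hence $w_i-w'_i=\mu e_i$ exactly.

The mean of $x_{k,i}$ converges, and its centered part becomes stationary. Consider an eigendirection of $H$ with pole $\theta\in[1-\mu\lambda_{\max},1)$ and innovation variance $v$. The sequence of $n$-step increments in that direction has spectrum at most
$$v\,\frac{1-\theta^{2n}}{1-\theta^2}\cdot\frac4{(1+\theta^n)^2}\le\frac{4nv}{(1+\theta)^2}.$$
Here we used $\frac{1-\theta^n}{1+\theta^n}\le n\frac{1-\theta}{1+\theta}$, which is the inequality $\tanh(nx)\le n\tanh x$.

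Summing over directions, the spectrum has trace at most $n\tilde\sigma_k^2$. Thus (17) holds without its remainder term. The same bound shows that an increment over $j$ steps has steady-state power at most $j\tilde\sigma_k^2$. The extrapolation term $(i-\tau)x_{k,\tau}/\tau$ tends to zero in $L^2$. So (12) and (13) hold at the given $\mu$ with $\tilde\sigma_k$ in place of $\sigma_k$, and the parameter choices above apply. ∎

**Corollary 1.** A protocol on a graph is a special case of a broadcast protocol, so (24) applies.

For the upper bound, give each agent the rate $R/K$ for its own packets, and let every agent forward every packet once. Each agent then transmits at rate at most $R$, and $\Delta\le K$. Since $R=o(rL^2)$, we have $\ln(M/\max\{r,R/K\})\sim L$. For the same reason, the term $\Delta$ in (12) is $o(KrL^2/R)$. The upper-bound argument for Theorem 2 now gives the claim. ∎

**Corollary 2.** Without randomness, the error is determined by the data. The gap (2) therefore has the same value for every $r$. Apply the proof of (24) to the given strategy with $r=\lfloor Me^{-9}\rfloor$. For $c_0$ small enough, $r\ge Me^{-9}/2$ and $R_k\le r$, so all $L_k\ge9$ and the claim follows. ∎
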